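# A Short Proof of the Span Bound for the Percentile Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how much return is lost when a Robust MDP (RMDP) is solved in place of the *percentile criterion*. Behzadian, Russel, Petrik, and Ho showed that the loss is at most $1/(1-\gamma)$ times the largest span of the ambiguity sets along the robust value function. We prove their theorem at full strength from one telescoping sum and the fact that two events of probability above one half intersect. The proof uses no auxiliary MDP solution, no operator monotonicity or contraction estimate, and no lemma. The same argument bounds the loss in terms of the nominal value function, and a two-state example shows that both bounds are attained.

## 1 Introduction

A policy computed from limited data is easier to trust when it comes with a return that it is very likely to achieve. The percentile criterion asks for the best such guarantee under a posterior distribution over Markov Decision Processes (MDPs). Finding it is NP-hard (Delage and Mannor, 2010). A common substitute is to choose an *ambiguity set* that holds most of the posterior mass, and to maximize the worst return over that set (Iyengar, 2005; Petrik and Russel, 2019).

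The main theorem of Behzadian et al. (2021, Theorem 3.2) bounds the cost of this substitution by the *span* of the ambiguity sets in one direction. Its original proof, the only one known to us, solves the MDP separately for each realization of the transition probabilities. It then orders the resulting value function against the robust one by iterating a monotone operator. It bounds their distance by a contraction estimate and finishes with a contradiction between tail probabilities.

Our contribution is a proof that never compares two value functions. The return of any policy equals the initial robust value plus a discounted sum of Bellman residuals. Inside the ambiguity set, no residual exceeds the span. Finally, a guarantee that holds with probability above one half must hold for some model in the set. The telescoping identity behind the first step is classical, and we claim only its use to shorten this proof.

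Section 2 gives the definitions and the origins of the technique. Section 3 states the theorem and compares the two proofs. Section 4 applies the argument to the nominal value function. Complete proofs are in Appendix A.

*Notation*: Vectors are bold, and $v_s$ is an entry of $\mathbf v$. We write $\mathbf 1$ for the all-ones vector and $\Delta^S$ for the set of probability vectors in $\mathbb R^S$.

## 2 Framework and Related Work

Our setting is that of Behzadian et al. (2021). The MDP has states $\mathcal S=\{1,\dots,S\}$, a finite action set $\mathcal A$, and reward vectors $\mathbf r_{s,a}=(r_{s,a,s'})_{s'\in\mathcal S}$. Its initial distribution is $\mathbf p_0\in\Delta^S$ and its discount factor is $\gamma\in[0,1)$. Let $\Pi$ be the set of policies $\pi:\mathcal S\to\mathcal A$. The return under a transition function $P:\mathcal S\times\mathcal A\to\Delta^S$ is

$$
\rho(\pi,P)=\mathbb E\Big[\sum_{t=0}^\infty\gamma^t\,r_{S_t,A_t,S_{t+1}}\Big],
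$$

where $S_0\sim\mathbf p_0$, $A_t=\pi(S_t)$, and $S_{t+1}\sim P(S_t,A_t)$.

**Percentile criterion.** Let $\tilde P$ be a random transition function drawn from an arbitrary posterior, and fix $\delta\in[0,1/2)$. A pair $(\pi,y)\in\Pi\times\mathbb R$ is *feasible* if

$$
\mathbb P\big[\rho(\pi,\tilde P)\ge y\big]\ge1-\delta. \tag{1}
$$

The optimal percentile return $y^\star$ is the supremum of $y$ over feasible pairs.

**Robust MDPs.** Nonempty compact sets $\hat{\mathcal P}_{s,a}\subseteq\Delta^S$ define the ambiguity set $\hat{\mathcal P}=\{P : P(s,a)\in\hat{\mathcal P}_{s,a}\text{ for all }s,a\}$. The robust return is

$$
\hat\rho=\max_{\pi\in\Pi}\ \min_{P\in\hat{\mathcal P}}\ \rho(\pi,P). \tag{2}
$$

Behzadian et al. use weighted $L_1$ or $L_\infty$ balls around the posterior mean $\bar{\mathbf p}_{s,a}=\mathbb E[\tilde P(s,a)]$, with positive weights $\mathbf w_{s,a}$ and budgets $\psi_{s,a}\ge0$:

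$$
\hat{\mathcal P}_{s,a}=\big\{\mathbf p\in\Delta^S:\|\mathbf p-\bar{\mathbf p}_{s,a}\|_{\mathbf w_{s,a}}\le\psi_{s,a}\big\}. \tag{3}
$$

Here $\|\mathbf x\|_{\mathbf w}$ is either $\sum_i w_i|x_i|$ or $\max_i w_i|x_i|$.

The robust value function $\hat{\mathbf v}\in\mathbb R^S$ is the unique solution of the robust Bellman equation (Iyengar, 2005; Nilim and El Ghaoui, 2005):

$$
\hat v_s=\max_{a\in\mathcal A}\ \min_{\mathbf p\in\hat{\mathcal P}_{s,a}}\mathbf p^{\mathsf T}\hat{\mathbf z}_{s,a},
\qquad\text{where }\ \hat{\mathbf z}_{s,a}=\mathbf r_{s,a}+\gamma\hat{\mathbf v}. \tag{4}
$$

The existence of $\hat{\mathbf v}$ is needed to state the theorem. We use no other fact about MDPs or RMDPs.

**Telescoping bounds.** Adding a telescoping term to the rewards is the idea behind potential-based shaping (Ng et al., 1999) and the performance difference lemma (Kakade and Langford, 2002). The arguments closest to ours come from batch reinforcement learning. Xie and Jiang (2020, Lemma 1 and Theorem 2) apply such an identity to both a greedy policy and a competitor. Jin et al. (2021) combine a finite-horizon version with pessimism, which makes the residuals of the greedy policy nonnegative. We borrow both ideas.

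Related loss bounds address other questions. Petrik et al. (2016) compare a robust policy with the optimal policy of the true MDP, using $L_1$ model errors and a factor of $(1-\gamma)^{-2}$. Lobo et al. (2023) give an analogue of the span bound for a Value-at-Risk Bellman operator, with a difference of quantiles in place of the span.

## 3 Performance Loss of RMDPs

This section states the span bound, explains what the new proof removes, and shows that the bound is tight. The posterior enters only through the following assumption.

**Assumption 1.** $\mathbb P[\tilde P\in\hat{\mathcal P}]\ge1-\delta$.

Denote the largest span of the ambiguity sets along the vectors $\hat{\mathbf z}_{s,a}$ by

$$
\beta=\max_{s\in\mathcal S}\ \max_{a\in\mathcal A}\ \max_{\mathbf p_1,\mathbf p_2\in\hat{\mathcal P}_{s,a}}(\mathbf p_1-\mathbf p_2)^{\mathsf T}\hat{\mathbf z}_{s,a}.
$$

For the sets in (3), the next statement is exactly Theorem 3.2 of Behzadian et al. (2021).

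**Theorem 3.1.** *Under Assumption 1,*

$$
0\;\le\;y^\star-\hat\rho\;\le\;\frac{\beta}{1-\gamma}.
$$

Appendix A.1 contains the proof. It keeps two ingredients of the original: a one-step residual is at most the span, and $2(1-\delta)>1$. The other ingredients change as follows.

| Original proof | Proof in Appendix A.1 |
|---|---|
| An optimal policy and value function $\tilde{\mathbf v}$ for each realization of $\tilde P$ | Not needed |
| The ordering $\hat{\mathbf v}\le\tilde{\mathbf v}$, by monotonicity and convergence of robust value iteration | Not needed |
| A contraction estimate for $\lVert\tilde{\mathbf v}-\hat{\mathbf v}\rVert_\infty$ | One telescoping sum |
| The cited RMDP result $\hat\rho=\mathbf p_0^{\mathsf T}\hat{\mathbf v}$ | Only "$\ge$" is needed, and the same sum proves it |
| Two tail bounds on $\max_\pi\rho(\pi,\tilde P)$ and a contradiction | One model in the intersection of two events |

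The following example shows that the constant cannot be improved.

**Example 3.2.** Take two states, one action, and $\delta\in(0,1/2)$. A transition to state 1 earns $1$, and a transition to state 2 earns $0$. Both states have the transition vector $(\tilde\theta,1-\tilde\theta)$, where $\tilde\theta=1$ with probability $1-\delta$ and $\tilde\theta=0$ otherwise. Use the $L_\infty$ balls in (3) with weights $\mathbf 1/\sqrt2$ and budget $\delta/\sqrt2$.

Each ball equals $\{(\theta,1-\theta):1-2\delta\le\theta\le1\}$, so Assumption 1 holds. The worst model has $\theta=1-2\delta$ in both states, which gives

$$
\hat\rho=\hat v_1=\hat v_2=\frac{1-2\delta}{1-\gamma},\qquad\beta=2\delta.
$$

Since $\rho(\pi,\tilde P)=\tilde\theta/(1-\gamma)$, we have $y^\star=1/(1-\gamma)$. Hence $y^\star-\hat\rho=\beta/(1-\gamma)$.

## 4 Bounding the Loss with Nominal Values

This section records a by-product of the proof. Behzadian et al. (2021, Lemma 4.1) bound each span by a dual norm and choose the weights to make that norm small. Their loss bound involves $\hat{\mathbf v}$, which itself depends on the weights. Their Algorithm 1 substitutes the nominal value function $\mathbf v'$, defined by

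$$
v'_s=\max_{a\in\mathcal A}\ \bar{\mathbf p}_{s,a}^{\mathsf T}\mathbf z'_{s,a},
\qquad\text{where }\ \mathbf z'_{s,a}=\mathbf r_{s,a}+\gamma\mathbf v'. \tag{5}
$$

The telescoping sum works with any vector, and it shows that the dual-norm bound remains valid after this substitution.

**Proposition 4.1.** *Suppose that the sets in (3) satisfy Assumption 1. Then, for any numbers $\lambda_{s,a}\in\mathbb R$,*

$$
y^\star-\hat\rho\;\le\;\frac{2}{1-\gamma}\cdot\max_{s\in\mathcal S}\ \max_{a\in\mathcal A}\ \psi_{s,a}\,\|\mathbf z'_{s,a}-\lambda_{s,a}\mathbf 1\|_\star,
$$

*where, for each $s$ and $a$, the norm $\|\cdot\|_\star$ is dual to $\|\cdot\|_{\mathbf w_{s,a}}$.*

The proof, in Appendix A.2, is an estimate in the style of the simulation lemma (Kearns and Singh, 2002). Example 3.2 attains this bound too. There, a suitable $\lambda_{s,a}$ gives $\mathbf z'_{s,a}-\lambda_{s,a}\mathbf 1=(1/2,-1/2)$, whose dual norm is $\sqrt2$, so the right-hand side is $2\delta/(1-\gamma)$.

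The proposition justifies the direction used by the algorithm. It does not show that the resulting weights are optimal, because the budgets required by Assumption 1 change with the weights.

## 5 Conclusion

The span bound follows from summing the residuals of the robust Bellman equation along a trajectory and examining a single model in the ambiguity set. The same sum yields a bound in terms of the nominal value function. Both bounds are tight, so improving their constants requires further assumptions on the MDP or the posterior.

## References

B. Behzadian, R. H. Russel, M. Petrik, and C. P. Ho. Optimizing percentile criterion using robust MDPs. *AISTATS*, 2021. arXiv:1910.10786.

E. Delage and S. Mannor. Percentile optimization for Markov decision processes with parameter uncertainty. *Operations Research*, 58(1), 2010.

G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 2005.

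Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021. arXiv:2012.15085.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.

E. A. Lobo, C. Cousins, Y. Zick, and M. Petrik. Percentile criterion optimization in offline reinforcement learning. *NeurIPS*, 2023. arXiv:2404.05055.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53(5), 2005.

M. Petrik, Y. Chow, and M. Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret. *NeurIPS*, 2016. arXiv:1607.03842.

M. Petrik and R. H. Russel. Beyond confidence regions: Tight Bayesian ambiguity sets for robust MDPs. *NeurIPS*, 2019. arXiv:1902.07605.

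T. Xie and N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020. arXiv:2003.03924.

## A Proofs

### A.1 Proof of the Result in Section 3

*Proof of Theorem 3.1.* Fix $P\in\hat{\mathcal P}$ and define the residual $e(s,a)=P(s,a)^{\mathsf T}\hat{\mathbf z}_{s,a}-\hat v_s$. For every policy $\pi$,

$$
\mathbb E\Big[\sum_{t=0}^\infty\gamma^t e(S_t,A_t)\Big]
\overset{\text{(a)}}{=}\mathbb E\Big[\sum_{t=0}^\infty\gamma^t\big(r_{S_t,A_t,S_{t+1}}+\gamma\hat v_{S_{t+1}}-\hat v_{S_t}\big)\Big]
\overset{\text{(b)}}{=}\rho(\pi,P)-\mathbf p_0^{\mathsf T}\hat{\mathbf v}. \tag{6}
$$

Step (a) uses $S_{t+1}\sim P(S_t,A_t)$ term by term, which is allowed because the terms are uniformly $O(\gamma^t)$. In (b), the $\hat v$ terms telescope to $-\hat v_{S_0}$.

Let $\hat\pi(s)$ attain the maximum in (4). Since $P(s,a)\in\hat{\mathcal P}_{s,a}$, equation (4) gives, for all $s$ and $a$,

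$$
e(s,\hat\pi(s))\ge0
\qquad\text{and}\qquad
e(s,a)\le P(s,a)^{\mathsf T}\hat{\mathbf z}_{s,a}-\min_{\mathbf p\in\hat{\mathcal P}_{s,a}}\mathbf p^{\mathsf T}\hat{\mathbf z}_{s,a}\le\beta.
$$

By (6), the first bound gives $\rho(\hat\pi,P)\ge\mathbf p_0^{\mathsf T}\hat{\mathbf v}$ for every $P\in\hat{\mathcal P}$, so $\hat\rho\ge\mathbf p_0^{\mathsf T}\hat{\mathbf v}$. The second bound then gives

$$
\rho(\pi,P)\le\hat\rho+\frac{\beta}{1-\gamma}\qquad\text{for all }\pi\in\Pi,\ P\in\hat{\mathcal P}. \tag{7}
$$

Now let $(\pi,y)$ be feasible. The events $\{\rho(\pi,\tilde P)\ge y\}$ and $\{\tilde P\in\hat{\mathcal P}\}$ each have probability at least $1-\delta>1/2$, so they intersect. Thus $y\le\rho(\pi,P)$ for some $P\in\hat{\mathcal P}$, and (7) yields $y^\star\le\hat\rho+\beta/(1-\gamma)$.

Finally, a policy optimal in (2) earns at least $\hat\rho$ whenever $\tilde P\in\hat{\mathcal P}$. By Assumption 1 it is feasible with $y=\hat\rho$, so $y^\star\ge\hat\rho$. $\qquad\blacksquare$

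### A.2 Proof of the Result in Section 4

*Proof of Proposition 4.1.* Let $\epsilon=\max_{s,a}\psi_{s,a}\|\mathbf z'_{s,a}-\lambda_{s,a}\mathbf 1\|_\star$. Every $P\in\hat{\mathcal P}$ satisfies

$$
\big|(P(s,a)-\bar{\mathbf p}_{s,a})^{\mathsf T}\mathbf z'_{s,a}\big|
\overset{\text{(a)}}{=}\big|(P(s,a)-\bar{\mathbf p}_{s,a})^{\mathsf T}(\mathbf z'_{s,a}-\lambda_{s,a}\mathbf 1)\big|
\overset{\text{(b)}}{\le}\epsilon.
$$

Step (a) holds because both probability vectors sum to one. Step (b) uses (3) and the definition of the dual norm.

By (5), the residual $P(s,a)^{\mathsf T}\mathbf z'_{s,a}-v'_s$ is therefore at most $\epsilon$ for every action. It is at least $-\epsilon$ for an action $\pi'(s)$ that attains the maximum in (5). The derivation of (6) did not use the Bellman equation, so it applies with $\mathbf v'$ and $\mathbf z'$ in place of $\hat{\mathbf v}$ and $\hat{\mathbf z}$. For all $\pi\in\Pi$ and $P\in\hat{\mathcal P}$, it gives

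$$
\rho(\pi',P)\ge\mathbf p_0^{\mathsf T}\mathbf v'-\frac{\epsilon}{1-\gamma}
\qquad\text{and}\qquad
\rho(\pi,P)\le\mathbf p_0^{\mathsf T}\mathbf v'+\frac{\epsilon}{1-\gamma}.
$$

The first inequality implies $\hat\rho\ge\mathbf p_0^{\mathsf T}\mathbf v'-\epsilon/(1-\gamma)$. As in Appendix A.1, every feasible $(\pi,y)$ has $y\le\rho(\pi,P)$ for some $P\in\hat{\mathcal P}$. The second inequality therefore implies $y^\star\le\mathbf p_0^{\mathsf T}\mathbf v'+\epsilon/(1-\gamma)$. Subtracting gives $y^\star-\hat\rho\le2\epsilon/(1-\gamma)$. $\qquad\blacksquare$
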